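\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Bias Bound for Experiments\\ Under the Budget Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An A/B test on a two-sided platform can assign buyers more items than they can pay for. Throttling the excess restores feasibility but biases the estimate of the treatment effect. Guo, Yuan, Zhang, Kong, Zhu and Cai (WWW 2023) proved that under random throttling the average bias is $O(m_*^{-1/3})$, where $m_*$ is the least number of items that the two compared allocations give in total to one buyer. We prove their theorem in a few lines by counting the discarded items. The proof needs only the variance of a sum and the Cauchy--Schwarz inequality. It works for every throttling order and gives the stronger bound $O(m_*^{-1/2})$, whose exponent is best possible.
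\end{abstract}

\section{Introduction}

Online platforms compare two allocation algorithms by A/B testing: each item, such as an ad impression, follows one of the two at random. When buyers have budgets, this mixture can be infeasible although both algorithms are feasible. Suppose an advertiser can afford 100 impressions, and the two algorithms choose disjoint sets of 100 for her. Tossing a fair coin for each impression puts her over budget almost half of the time. Her expected excess, however, is fewer than three impressions.

Guo et al.~\cite{guo} sample an allocation that meets the budgets in expectation, and then throttle it in a random order. Their main theorem \cite[Theorem~4.3]{guo} bounds the resulting bias. Its proof estimates the probability that each individual item survives. It conditions on the position of the item in the random order, applies Hoeffding's inequality at every position, and splits the resulting sum of exponentials at a chosen cutoff.

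In this paper, we observe that the survival probabilities are not needed. The bias is controlled by the number of discarded items, and that number is controlled by the overspending, whichever items are discarded. The contributions are as follows.
\begin{itemize}
\item We give a self-contained proof of the main theorem of \cite{guo} with no tail bound, no conditioning, no cutoff and no analysis of the random permutation.
\item With $m$ items and $n\le m$ buyers, the same proof bounds the average bias by $O(\sqrt{n/m})$. This improves the exponent from $1/3$ to $1/2$, and it also covers sequential throttling.
\item As complements, we show that this rate is tight and we bound the mean squared error. The main proof uses neither fact.
\end{itemize}

\section{Related Work}

\paragraph{Experiments with budgets}
The model, the estimator and the theorem that we reprove are due to Guo et al.~\cite{guo}. We know of no proof of that theorem other than theirs. Basse et al.~\cite{basse} show that throttling can bias auction experiments. Liu et al.~\cite{liu} divide each budget between the two arms, and Yu~\cite{yu} derives confidence intervals for such a design in a Markov model. In our setting the two arms draw on a single budget.

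\paragraph{Revenue management}
The idea behind our proof is classical in revenue management. One compares the system with a copy that ignores capacity, and bounds the expected overflow by a standard deviation. This is how Gallego and van Ryzin~\cite{gvr94,gvr97} obtain a square-root revenue loss for static policies. Bumpensanti and Wang~\cite[Appendix~A.2]{bw} present the version for static probabilistic allocation, which is the closest to ours. Binomial examples with a square-root gap are also standard there; see for instance \cite[Section~G]{lrt}. Our contribution is to apply this idea to the bias of the estimator in \cite{guo}. No result of these papers is used in our proofs.

\section{Model}

This section recalls the setting of \cite{guo}. There are $m$ items and $n$ buyers, and buyer $j$ has budget $b_j$. Giving item $i$ to buyer $j$ costs $c_{ij}\in[l,h]$, where $0<l\le h$, and yields utility $u_{ij}$. We treat the utilities as fixed numbers and return to random utilities after the main proof.

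\subsection{Allocation Matrix and Objective}

An \emph{allocation} is a matrix in $\{0,1\}^{m\times n}$ whose row sums are at most 1. The platform compares two allocations $\mathbf{W}^1$ and $\mathbf{W}^0$ through the total treatment effect
\[
\tau=\sum_{i,j}u_{ij}(w^1_{ij}-w^0_{ij}).
\]
We write
\[
U=\max_{i,j}\bigl|u_{ij}(w^1_{ij}-w^0_{ij})\bigr|,
\qquad
m_*=\min_j\sum_i(w^1_{ij}+w^0_{ij}).
\]
The quantity $m_*$ is called $m_k$ in \cite{guo}.

\subsection{Experimental Design}

\begin{definition}[Experiment matrix]
An experiment matrix is a matrix $\mathbf{X}\in[0,1]^{m\times n}$ whose row sums are at most 1. It generates a random allocation $\mathbf{W}$ with independent rows and $\Pr(w_{ij}=1)=x_{ij}$.
\end{definition}

\begin{definition}[Throttling]
Given an order of the items, each buyer keeps the longest initial segment of her items in $\mathbf{W}$ that fits in her budget. Her other items are discarded. We call the resulting allocation $\mathbf{W}'$. Throttling is sequential if the order is $1,\dots,m$, and random if the order is uniform and independent of $\mathbf{W}$.
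\end{definition}

The first item that a buyer loses costs at most $h$ and does not fit in her remaining budget. So, in any order,
\begin{equation}\label{eq:full}
\text{if buyer $j$ loses an item, then}\quad \sum_i c_{ij}w'_{ij}>b_j-h .
\end{equation}

\subsection{Estimator}

Assume $x_{ij}>0$ whenever $w^1_{ij}+w^0_{ij}>0$, and put $a_{ij}=u_{ij}(w^1_{ij}-w^0_{ij})/x_{ij}$, with $0/0=0$. The estimator of \cite{guo} and its unthrottled counterpart are
\[
\hat\tau=\sum_{i,j}a_{ij}w'_{ij},
\qquad
\tilde\tau=\sum_{i,j}a_{ij}w_{ij}.
\]
The platform observes only $\hat\tau$. Since $\E[w_{ij}]=x_{ij}$, we have $\E[\tilde\tau]=\tau$.

\section{Analysis of Bias and Variance}

\subsection{Bias}

All of the bias comes from discarded items. If a buyer's expected cost is within her budget, then the cost she discards is at most the fluctuation of her total cost plus the cost of one item. This is where the following condition from \cite{guo} enters.

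\begin{definition}[Expected budget-satisfying experiment matrix]
The matrix $\mathbf{X}$ is expected budget-satisfying when $\sum_i c_{ij}x_{ij}\le b_j$ holds for every buyer $j$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mathbf{X}$ be expected budget-satisfying, with $x_{ij}\ge x_0>0$ whenever $w^1_{ij}+w^0_{ij}>0$. Put $K=Uh/(lx_0)$. Under throttling in any order, fixed or random,
\[
\frac1m\bigl|\E[\hat\tau]-\tau\bigr|\le K\left(\frac nm+\sqrt{\frac nm}\right).
\]
If $m_*\ge1$, the right side is at most $4Km_*^{-1/2}$.
\end{theorem}

\begin{proof}
Let $S_j=\sum_i c_{ij}w_{ij}$ be the cost of buyer $j$ before throttling, and let $Z=\sum_j|S_j-\E S_j|$.

By \eqref{eq:full} and $\E S_j\le b_j$, buyer $j$ either discards nothing or discards items of total cost less than $S_j-b_j+h\le|S_j-\E S_j|+h$. Every item costs at least $l$, so at most $(nh+Z)/l$ items are discarded in all. Each changes the estimator by $|a_{ij}|\le U/x_0$. Hence
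\begin{equation}\label{eq:count}
|\hat\tau-\tilde\tau|\le\frac{U}{lx_0}\,(nh+Z).
\end{equation}
By Cauchy--Schwarz, the independence of the rows and $\sum_{i,j}x_{ij}\le m$,
\begin{equation}\label{eq:var}
(\E Z)^2\le\E[Z^2]\le n\sum_j\Var(S_j)=n\sum_{i,j}c_{ij}^2x_{ij}(1-x_{ij})\le h^2nm .
\end{equation}
Since $\E[\tilde\tau]=\tau$, taking expectations in \eqref{eq:count} gives $|\E[\hat\tau]-\tau|\le K(n+\sqrt{nm})$. The last claim follows from $nm_*\le\sum_{i,j}(w^1_{ij}+w^0_{ij})\le2m$.
\end{proof}

\paragraph{The original statement}
Under the same hypotheses and for random throttling, Theorem~4.3 of \cite{guo} says that the average bias is $O(m_*^{-1/3})$ and vanishes as the number of items per buyer grows. Theorem~\ref{thm:main} contains this, because $m_*^{-1/2}\le m_*^{-1/3}$. The growth condition is written there as $\frac1n\sum_i(w^1_{ij}+w^0_{ij})\to\infty$ for every $j$. It forces $n/m\to0$, which is all that our bound needs. The constant in \cite{guo} depends on the same parameters as $K$: that proof also divides by $lx_0$ and carries the factor $\max_{i,j}|a_{ij}|$.

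\paragraph{Random utilities}
If the utilities are random and independent of the sampling and the order, Theorem~\ref{thm:main} holds conditionally on them. Since $\hat\tau$ and $\tau$ are linear in the utilities, the theorem applied to their means also bounds $\frac1m|\E[\hat\tau-\tau]|$. So bounded means are enough.

\paragraph{Tightness}
The exponent $1/2$ cannot be improved for this estimator. The instance extends the two-buyer overspending example of \cite[Example~3.5]{guo}, and the calculation is in Appendix~\ref{app}.

\begin{proposition}\label{prop:tight}
For all integers $n\ge2$ and $k\ge1$, there is an instance of Theorem~\ref{thm:main} with $m=nk$, $m_*=2k$ and $K=2$ in which random throttling gives
\[
\frac1m\bigl|\E[\hat\tau]-\tau\bigr|\ge\frac15\sqrt{\frac nm}.
\]
\end{proposition}

\subsection{Variance}

Inequality \eqref{eq:count} holds for every outcome of the experiment. It therefore controls the mean squared error, and with it the variance. The details are also in Appendix~\ref{app}.

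\begin{proposition}\label{prop:mse}
Under the hypotheses of Theorem~\ref{thm:main}, with fixed utilities and $n\le m$,
\[
\E\bigl[(\hat\tau-\tau)^2\bigr]\le9K^2nm .
\]
\end{proposition}

For comparison, the bound in \cite[Proposition~4.5]{guo} contains the squared total utilities of the two allocations, which can be of order $m^2$.

\section{Conclusions}

The bias theorem of Guo et al.\ follows from a count of the discarded items and one variance computation, and this argument gives the optimal rate. It uses nothing about throttling except \eqref{eq:full} and the fact that items are only removed. It thus also applies to the rule that skips an unaffordable item and continues, as in the online algorithm of \cite{guo}. That algorithm builds $\mathbf{X}$ one row at a time, and we do not claim that the resulting matrix is expected budget-satisfying. Bounding its expected overspending is a natural next question.

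\appendix
\section{Omitted Proofs}\label{app}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Divide the items into $n$ blocks of size $k$. Let $\mathbf{W}^1$ give block $j$ to buyer $j$, and let $\mathbf{W}^0$ give it to buyer $j+1$ modulo $n$. Set $c_{ij}=1$, $b_j=k$, $u_{ij}=w^1_{ij}$ and $\mathbf{X}=(\mathbf{W}^1+\mathbf{W}^0)/2$. Both allocations meet the budgets, and the hypotheses of Theorem~\ref{thm:main} hold with $l=h=U=1$ and $x_0=1/2$.

Fix a buyer $j$. Her cost $S_j$ is binomial with parameters $2k$ and $1/2$. She discards $Y^+=\max(Y,0)$ items, where $Y=S_j-k$. Random throttling treats her $2k$ possible items symmetrically, so each is assigned to her and then discarded with probability $\E[Y^+]/(2k)$. Exactly $k$ of them have $a_{ij}=2$, and the rest have $a_{ij}=0$. Summing over the buyers and using the symmetry of $Y$ about 0,
\[
\tau-\E[\hat\tau]=n\,\E[Y^+]=\frac n2\,\E|Y| .
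\]
We have $\E[Y^2]=k/2$ and $\E[Y^4]=(3k^2-k)/4\le3k^2/4$. H\"older's inequality gives
\[
(\E|Y|)^2\ge\frac{(\E[Y^2])^3}{\E[Y^4]}\ge\frac k6 .
\]
Dividing the bias by $m=nk$, we get at least $1/\sqrt{24k}\ge\frac15\sqrt{n/m}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mse}]
Write $\|V\|_2=(\E[V^2])^{1/2}$. The variable $\tilde\tau$ has mean $\tau$ and is the sum of the $m$ independent terms $\sum_j a_{ij}w_{ij}$. Each term has absolute value at most $U/x_0\le K$, so $\|\tilde\tau-\tau\|_2\le K\sqrt m$. By \eqref{eq:count} and \eqref{eq:var}, $\|\hat\tau-\tilde\tau\|_2\le K(n+\sqrt{nm})$. Since $1\le n\le m$, the triangle inequality gives $\|\hat\tau-\tau\|_2\le3K\sqrt{nm}$.
\end{proof}

\end{document}
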